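# The Harmonic Price of Fairness in Bandits: Optimality on Every Instance and in Every Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair bandit algorithms are judged by a welfare function of the expected rewards of the individual rounds. For $p$-mean welfare, the worst-case regret is known up to logarithmic factors. We ask whether one algorithm can give *every* round, on *every* instance, what an algorithm designed for that round and that instance would give.

We show that it can, after a logarithmic delay. The core result is an exact dominance theorem. A parameter-free tournament with at most $(\ln k+2)n$ pulls selects an arm whose mean stochastically dominates the choice of every adaptive algorithm with $n$ pulls. The competitor may know the $k$ means and lack only their order. The theorem holds for every budget and every instance with Gaussian, Bernoulli, Poisson or other log-concave exponential-family rewards, and it has no error term. The factor $\ln k+2$ cannot be lowered below $\ln k-3$.

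From the tournament we build an anytime bandit algorithm. It gives round $t$ a $1-\varepsilon$ share of the largest gain over uniform assignment available to round $t/\Lambda$, where $\Lambda=O(\varepsilon^{-1}\log k)$. This order of delay is optimal. We also show that, on each instance, $p$-mean regret can be kept within $O(\log k)$ times the optimum for that instance, plus a UCB-type term.

## 1 Introduction

A learner faces $k\ge2$ arms with unknown means $\mu=(\mu_1,\dots,\mu_k)$, the largest of which is $\mu_\star$. In round $t$ it pulls an arm $I_t$ and observes an independent reward. When each round is a different person, as in a clinical trial, that person's prospects are measured by the ex-ante reward $m_t=\mathbb E[\mu_{I_t}]$. For nonnegative means, the $p$-mean welfare and its regret are
$$
\mathsf M_p(m_1,\dots,m_T)=\Big(\frac1T\sum_{t=1}^Tm_t^p\Big)^{1/p},\qquad R_{T,p}=\mu_\star-\mathsf M_p(m_1,\dots,m_T).
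$$
Smaller values of $p$ put more weight on the worst-served rounds. We write $q=-p$ and $H_k=\sum_{r\le k}1/r$.

**Assumption 1.1.** All rewards come from one family with densities $h(x)e^{\eta x-\kappa(\eta)}$ on $\mathbb R$ or on $\mathbb Z$, where $h$ is log-concave with interval support.

Examples are Gaussians with a common variance and the Bernoulli, Poisson and exponential distributions. The mean increases with $\eta$, so an instance is specified by $\mu$. Means may be negative, except in statements about $p$-means. Section 6.5 treats bounded and sub-Gaussian rewards.

Our benchmark is the best that one round could receive if all earlier rounds were spent on its behalf. An *$n$-pull selector* is a randomized adaptive procedure that makes at most $n$ pulls and then names an arm. For a nondecreasing function $u$, present the arms of $\mu$ in uniformly random order and define
$$
V_n(\mu,u)=\sup_{n\text{-pull selectors}}\mathbb E\big[u(\text{mean of the named arm})\big].
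$$
The selector may depend on $\mu$, $u$, $n$ and the reward family. Only the order is hidden from it. We write $V_n(\mu)$, or $V_n$, when $u$ is the identity.

The sequence $V_n$ is nondecreasing, and $V_0$ is the value of uniform assignment. For any bandit algorithm, the average of $m_t$ over all relabelings of the arms is at most $V_{t-1}$.

### 1.1 Prior Work and Gaps

Barman et al. [BKMS23] introduced Nash regret, the case $p\to0$. Krishna et al. [KJBT25] and Sarkar, Pandey and Ray Chowdhury [SPR25] treated general $p$. Sarkar, Dutta and Ray Chowdhury [SDR26] then showed that the leading worst-case term for $q>0$ is $\widetilde\Theta_q(\sigma\sqrt{k^{\max(1,q)}/T})$ under $\sigma$-sub-Gaussian noise. Their algorithm, UCB-HARE, fixes a random order of the arms and explores the $r$-th at frequency $1/r$. It protects each round by also playing a certified *anchor* arm.

That rate is governed by instances with a single good arm. It does not say what is achievable when there are many useful arms, or arms at many levels of quality. It also concerns an aggregate of the rounds, and it excludes harmful arms. This leaves a broader question.

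> *Can one algorithm match $V_n(\mu,u)$ for all instances, all rounds and all utilities at once? If so, how many more observations does it need?*

### 1.2 Our Contributions

**1. The harmonic schedule dominates every algorithm.** The *harmonic tournament* $\mathsf{HT}(n)$ has stages $d=1,\dots,n$. Stage $d$ keeps the $\min\{k,\lfloor n/d\rfloor+1\}$ surviving arms with the largest reward sums and pulls each once. The final leader wins. This is a variant of Successive Rejects [ABM10], and our contribution is its guarantee.

**Theorem 1.2 (Dominance).** $\mathsf{HT}(n)$ makes at most $(1+H_{k-1})n\le(\ln k+2)n$ pulls. For every $n\ge1$, every instance $\mu$ and every nondecreasing $u$, its winner $J$ satisfies
$$
\mathbb E[u(\mu_J)]\ \ge\ V_n(\mu,u).
$$

Suitable choices of $u$ cover simple regret, the probability of finding the best arm, and the probability of finding an $\epsilon$-good arm for every $\epsilon$. The theorem applies both when $n\ll k$ and when errors are exponentially rare. By averaging over $\mu$, the tournament also does at least as well as the Bayes-optimal $n$-pull policy for every exchangeable prior.

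**Theorem 1.3 (The factor is sharp).** Let $n>k$. Suppose an $N$-pull selector satisfies $\mathbb E[\mu_J]\ge V_n(\mu)$ on every unit-variance Gaussian instance with nonnegative means. Then $N\ge(n-k)(\ln k-3)$.

For large budgets, the price of not knowing the instance is therefore the factor $\ln k+O(1)$.

**2. A guarantee for every round.** In a bandit problem the exploratory pulls are also given to people. We account for them by combining tournaments with an anchor.

**Theorem 1.4 (Every round).** Fix an integer $b\ge2$ and let $\Lambda=b\lceil4(1+H_{k-1})\rceil$.

(a) One anytime algorithm satisfies, for every instance, every nondecreasing $u$ and every $t$,
$$
\mathbb E[u(\mu_{I_t})]\ \ge\ \Big(1-\frac1b\Big)V_{\lceil t/\Lambda\rceil-1}(\mu,u)+\frac1b\,V_0(\mu,u).
$$

(b) Let $k$ exceed an absolute constant, and let $b\le k^{1/100}$ and $\Lambda'\ge1$. Suppose an algorithm has $m_t\ge(1-1/b)V_{\lceil t/\Lambda'\rceil-1}$ for all $t\le k$ on every unit-variance Gaussian instance with nonnegative means. Then $\Lambda'\ge c\,b\ln k$ for an absolute constant $c>0$.

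By (a), no participant is worse off ex ante than in a uniformly randomized trial, even when some arms are harmful. For nonnegative means and $T=\Lambda T'$, part (a) gives
$$
\mathsf M_p(m_1,\dots,m_T)\ \ge\ (1-1/b)\,\mathsf M_p(V_0,\dots,V_{T'-1})\qquad\text{for all }p\le1.
$$
Since $\mathsf M_p$ is concave, no algorithm achieves welfare above $\mathsf M_p(V_0,\dots,V_{T'-1})$ in $T'$ rounds on all relabelings.

**3. Instance-wise $p$-mean regret.** Let $R^\star_{T,-q}(\mu)$ be the infimum, over all algorithms, of the largest regret over the relabelings of $\mu$. Put $\Delta_i=\mu_\star-\mu_i$ and $L=\ln(2kT^2)$.

**Theorem 1.5 (Oracle inequality).** Suppose the rewards are also $\sigma$-sub-Gaussian, the means are nonnegative, $\mu_\star>0$ and $T\ge2$. One algorithm, given only $k$, $T$ and $\sigma$, satisfies for every $q>0$
$$
R_{T,-q}\le C_q\left[H_k\,R^\star_{T,-q}(\mu)+\frac{k\mu_\star}T+\min\Big\{\sigma\sqrt{\frac{kL}T},\ \frac{\sigma^2L}T\Big(\frac k{\mu_\star}+\sum_{\Delta_i>0}\frac1{\Delta_i}\Big)\Big\}\right],
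$$
where $C_q$ depends only on $q$.

Inside the bracket, only the first term depends on $q$, and it is $H_k$ times the optimum for the instance. For example, if $r$ arms have mean at least $\mu_\star/2$, the factor $k^q$ of [SDR26] improves to $k+(k/r)^q$ (Corollary 5.2).

**Comparison with Prior Work.**

| Result | Instances | Competitors | Guarantee |
|---|---|---|---|
| [SDR26] | worst case | all algorithms | $p$-mean regret, up to logarithms |
| [ABM10] | each | all algorithms | best-arm error exponent at large budgets, up to $O(\log k)$ |
| [GM84] | each | stagewise elimination rules | optimality of keeping the leaders |
| This paper | each | all algorithms | all $u$ and all budgets, at the sharp factor $\ln k+O(1)$ |

### 1.3 Related Work: Selection and Pure Exploration

Bahadur and Goodman [BG52] and Eaton [Eat67] showed that, with equal sample sizes, choosing the empirical leader is uniformly best among symmetric rules. The closest precursor of our proof is Gupta and Miescke [GM84]. Under the same log-concavity condition, they extended this principle to procedures that sample all survivors together and never revisit a discarded arm. The transposition argument in Lemma 6.2 comes from this literature. Our competitors may interleave pulls freely and return to any arm, which makes the result a bound on all bandit algorithms.

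Successive Rejects [ABM10] and Sequential Halving [KKS13] are usually analyzed through concentration inequalities. Carpentier and Locatelli [CL16] showed that adapting to the instance costs a factor of order $\log k$ in the best-arm error exponent. Theorem 1.3 uses their device of raising one arm at a time and obtains the sharp leading constant for our benchmark.

Instance-dependent bounds for finding a good arm, including at small budgets, appear in [KJ20, ZSSJ23]. With infinitely many arms, the optimal error can be $\exp(-\Theta(n/\log^2n))$ [GS23], which illustrates how hard the benchmark is to compute. Our proof of Theorem 1.2 never computes it.

## 2 Technical Overview

### 2.1 Lower Bounds

For Theorem 1.3 we use a reference instance whose means lie on widely separated scales. Raising its $i$-th arm produces an instance with only $i$ contenders. A competitor that knows this can devote about $n/i$ pulls to each. To keep up, a universal selector must give arm $i$ about $n/i$ pulls already on the reference instance. Summing over $i$ gives $n\ln k$.

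For Theorem 1.4(b) we hide an arm whose mean $v$ is unknown. To find it, an algorithm must let the reward sums of many worthless arms climb to $1/v$. A potential function shows that the costs of the different dyadic values of $v$ add up. All of them must be paid out of an $O(1/b)$ share of the rounds.

### 2.2 The Algorithm

An algorithm with $n$ pulls gives its $r$-th most sampled arm at most $n/r$ of them. The harmonic profile used in [SDR26] is thus an upper envelope of *all* allocations. We pay for the whole envelope and assign its ranks by observed performance. The winners of successively larger tournaments serve as anchors.

### 2.3 Upper Bound

We must show that, within the envelope, promoting the leaders is better than any adaptive strategy. The obstacle is that a competitor who knows the list of means learns about every arm whenever it samples one.

We resolve this by revealing more. For each $d$, we reveal the sorted list of the $k$ sums of the first $d$ rewards. What remains hidden is one matching between each pair of consecutive lists. These matchings turn out to be *independent*, and each favors preserving order. Any algorithm becomes a search through a layered graph, and an exchange argument shows that greedy search is optimal.

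**Paper Organization.** Section 3 collects elementary facts. Section 4 proves the lower bounds. Section 5 specifies the algorithms, and Section 6 proves their guarantees.

## 3 Preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.1 The $p$-Mean Regret

Following [SDR26], define the inverse penalty $A_T=\sum_{t\le T}[(\mu_\star/m_t)^q-1]$. Then $R_{T,-q}=\mu_\star\,g(A_T/T)$, where $g(a)=1-(1+a)^{-1/q}$. Let
$$
A^\circ_N=\sum_{n=0}^{N-1}\big[(\mu_\star/V_n)^q-1\big].
$$

**Lemma 3.1.** If $A_T\le\alpha A^\circ_T+\beta$ with $\alpha\ge1$ and $\beta\ge0$, then $R_{T,-q}\le\alpha R^\star_{T,-q}(\mu)+\mu_\star\beta/(qT)$.

*Proof.* For any algorithm, Jensen's inequality shows that the inverse penalty, averaged over relabelings, is at least $A_T^\circ$. Hence $R^\star_{T,-q}(\mu)\ge\mu_\star g(A_T^\circ/T)$. The function $g$ is increasing and concave, with $g(0)=0$ and $g'(0)=1/q$. Therefore $g(\alpha a+a')\le\alpha g(a)+a'/q$. ∎

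### 3.2 Two Facts About Log-Concave Densities

**Fact 3.2.** If $x\ge x'$ and $y\ge y'$, then $h(y-x)\,h(y'-x')\ge h(y'-x)\,h(y-x')$.

Indeed, the two arguments on the left lie between those on the right and have the same sum.

**Fact 3.3.** Let $G$ be standard normal and $a\ge0$. Conditionally on $G\ge a$, the overshoot $G-a$ is stochastically dominated by $|G|$.

This holds because the ratio of the two densities is proportional to $e^{-ax}$, which is nonincreasing.

### 3.3 The Harmonic Envelope

A *capacity sequence* is a list of integers $k\ge K_1\ge\dots\ge K_{D+1}\ge1$, with $D\ge0$. Consider a procedure that pulls arm $a$ a total of $N_a$ times and then names a set $F$ of $K_{D+1}$ arms. It *obeys* the sequence if, on every run, all $N_a\le D$ and
$$
\big|F\cup\{a:N_a\ge d\}\big|\le K_d\qquad(1\le d\le D).
$$
The *harmonic capacities* for $n$ are
$$
D=n,\qquad K_d=\min\{k,\lfloor n/d\rfloor+1\}\quad(1\le d\le n+1).
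$$
In particular $K_{n+1}=1$.

**Lemma 3.4.** Every $n$-pull selector obeys the harmonic capacities, and $\sum_{d=1}^nK_d\le(1+H_{k-1})n$.

*Proof.* At most $\lfloor n/d\rfloor$ arms receive $d$ or more pulls, and one arm is named. Counting the pairs $(d,r)$ with $dr\le n$ and $r\le k-1$ in two ways gives
$$
\sum_{d=1}^nK_d=n+\sum_{d=1}^n\min\{k-1,\lfloor n/d\rfloor\}=n+\sum_{r=1}^{k-1}\lfloor n/r\rfloor.\qquad∎
$$

## 4 Our Lower Bounds and Proofs

All rewards in this section are Gaussian with unit variance.

### 4.1 Proof of Theorem 1.3

Fix $n,k,N$ and let $M\to\infty$. The reference instance has means $-M^{2j}$ for $j\in[k]$. Instance $i$ is obtained by raising the mean of arm $i$ to $v_i=M^{2i+1}$. Adding $M^{2k}$ to all means makes them nonnegative and does not affect the argument. Put
$$
\beta_i=\frac{n-k}{(1+\sqrt i)^2}.
$$

**Lemma 4.1.** On instance $i$, we have $\mu_\star-V_n\le\exp\big(-(\beta_i-o(1))v_i^2/2\big)$.

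*Proof.* Write $v=v_i$ and $B=\beta_iv^2/2$. Visit the arms in the order presented. For the current arm, add up $v(X-v/2)$ over its rewards $X$, and abandon it when this sum $Z$ is at most $-B$. When the budget ends, name the first arm not abandoned, if there is one.

Let $\tau_a$ be the abandonment time of arm $a$ on its infinite reward sequence. The selector names arm $i$ whenever $\tau_i=\infty$ and $\sum_{a\ne i}\tau_a\le n$. We have three estimates.

- For arm $i$, the process $e^{-Z}$ is a martingale, so $\mathbb P(\tau_i<\infty)\le e^{-B}$.
- An arm $a>i$ has mean at most $-Mv$, so $\mathbb P(\tau_a>1)\le e^{-B}$ for large $M$.
- An arm $a<i$ has mean at most $0$. For $s\in(0,1)$ and $j\ge0$, Chernoff's bound gives $\mathbb P(\tau_a>j)\le\exp\big(sB-js(1-s)v^2/2\big)$.

Suppose $\tau_a=1$ for all $a>i$ and yet $\sum_{a\ne i}\tau_a>n$. Then there are integers $j_a\ge0$, for $a<i$, with sum $n-k$ and with $\tau_a>j_a$. Take $s=1/(1+\sqrt i)$. By independence and a union bound, this has probability at most
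$$
n^k\exp\big(s(i-1)B-(n-k)s(1-s)v^2/2\big)=n^k\exp\big((\sqrt i-1)B-\sqrt i\,B\big)=n^ke^{-B}.
$$
So the selector fails with probability at most $(k+n^k)e^{-B}$. A failure costs at most $2M^{2k+1}=e^{o(v^2)}$. ∎

Now run the given $N$-pull selector on the reference instance. Its pull counts and named arm take at most $k(N+1)^k$ joint values. Along a sequence $M\to\infty$, one fixed value $(N_1,\dots,N_k;a_0)$ therefore has probability at least $\gamma=1/(k(N+1)^k)$.

Fix $i\ne a_0$, and let $\xi$ be the total noise in the first $N_i$ rewards of arm $i$. There is a number $\xi_0$, independent of $M$, such that with probability at least $\gamma/2$ this value occurs and $\xi\ge-\xi_0$. On that event, the likelihood ratio of instance $i$ to the reference is
$$
\exp(\delta\xi-N_i\delta^2/2),\qquad\delta=(1+1/M)v_i.
$$
On instance $i$, the selector thus names $a_0$ with probability at least $\exp(-(N_i+o(1))v_i^2/2)$, and it then loses at least $1$. The hypothesis and Lemma 4.1 force $N_i\ge\beta_i$. Summing over $i\ne a_0$,
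$$
\frac N{n-k}\ \ge\ \int_1^{k+1}\frac{dx}{(1+\sqrt x)^2}-\frac14\ \ge\ \ln k-2\ln2-1-\frac14\ \ge\ \ln k-3.
$$
Here we used the antiderivative $2\ln(1+\sqrt x)+2/(1+\sqrt x)$. ∎

### 4.2 Proof of Theorem 1.4(b)

We first record what a competitor can do when it knows the height of the hidden arm. The method is the classical random-walk test.

**Lemma 4.2.** Suppose one arm has mean $v\in(0,1]$ and all others have means in $[0,v/4]$. If $16/v\le n\le k$, then $V_n\ge c\,nv^3/k$.

*Proof.* Visit the arms in order, abandoning an arm once its sum $W=\sum(X-v/2)$ is at most $0$. Name the first arm not abandoned.

For the best arm, the first step is at least $1$ with constant probability. Since $e^{-vW}$ is a martingale, the walk then stays positive forever with probability at least $1-e^{-v}\ge v/2$.

Every other arm has drift in $[-v/2,-v/4]$. By Fact 3.3, its expected overshoot below $0$ is at most $1/2+\mathbb E|G|\le2$. Wald's identity bounds its expected number of pulls by $8/v$.

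With probability at least $nv/(32k)$, the best arm is among the first $\lfloor nv/16\rfloor$. By Markov's inequality, its predecessors then use at most $n$ pulls with probability at least $1/2$. So it is named with probability at least $c\,nv^2/k$. ∎

We may assume $\Lambda'\le b\ln k$, so that $\Lambda'\le k^{0.02}$. In the reference instance, $\lfloor k/2\rfloor$ arms have mean $\Delta=k^{-0.4}$. The remaining arms form a set $\mathcal Z$ and have mean $0$. Let $\mathbb P_0$ be the law of the algorithm's run on this instance, and let $N_a$ count the pulls of $a$ before round $k$.

**Step 1: few pulls go to $\mathcal Z$.** Consider pulling $\lfloor k^{0.05}\rfloor$ arms $\lfloor k^{0.85}\rfloor$ times each and naming the leader. This finds an arm of mean $\Delta$ except with probability $\exp(-ck^{0.05})$. Hence $V_n\ge(1-1/b)\Delta$ for $n\ge k^{0.9}$. By hypothesis, each round $t>\Lambda'(k^{0.9}+1)$ then plays in $\mathcal Z$ with probability at most $2/b$. Consequently
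$$
\sum_{a\in\mathcal Z}\mathbb E_0N_a\le 3k/b.\tag{4.1}
$$

**Step 2: many reward sums must climb.** Let $z$ be a power of two with $1\le z\le k^{0.1}$. For $a\in\mathcal Z$, let $\mathbb P_{a,z}$ be the law when the mean of arm $a$ is raised to $v=1/z$. The hypothesis at $t=k$ and Lemma 4.2 give
$$
\Delta+v\,\mathbb P_{a,z}(I_k=a)\ \ge\ m_k\ \ge\ cv^3/\Lambda'.
$$
The right side is at least $ck^{-0.32}$, which is much larger than $\Delta$. Thus $\mathbb P_{a,z}(I_k=a)\ge c/(\Lambda'z^2)$.

Let $E_{a,z}$ be the event that the running reward sum $S_a$ of arm $a$ reaches $z$ before round $k$. At any time, the likelihood ratio of $\mathbb P_{a,z}$ to $\mathbb P_0$ is at most $e^{vS_a}$. Outside $E_{a,z}$ it is therefore at most $e$. On $E_{a,z}$, evaluate it at the crossing time and apply Fact 3.3 to the overshoot. This gives $\mathbb P_{a,z}(E_{a,z})\le C\,\mathbb P_0(E_{a,z})$, and so
$$
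\frac c{\Lambda'z^2}\ \le\ e\,\mathbb P_0(I_k=a)+C\,\mathbb P_0(E_{a,z}).
$$
Sum over $a\in\mathcal Z$. The first terms on the right total at most $e$, whereas $k/(\Lambda'z^2)\ge k^{0.78}$. Hence
$$
\sum_{a\in\mathcal Z}z^2\,\mathbb P_0(E_{a,z})\ \ge\ ck/\Lambda'.\tag{4.2}
$$

**Step 3: the costs of the scales add.** Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $S_a^z$ be the sum $S_a$ frozen when it first reaches $z$, and put
$$
Y_a=\sum_zz^2\,\psi(S_a^z/z).
$$
The second derivative of $x\mapsto z^2\psi(x/z)$ is bounded by $\|\psi''\|_\infty$ and vanishes outside $(z/2,z)$. These intervals are disjoint, and all unfrozen terms are evaluated at the same point $S_a$. By Taylor's formula, under $\mathbb P_0$ each pull of $a\in\mathcal Z$ increases $Y_a$ by at most $\|\psi''\|_\infty/2$ in conditional expectation. Since $Y_a$ starts at $0$,
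$$
\sum_zz^2\,\mathbb P_0(E_{a,z})\ \le\ \mathbb E_0Y_a\ \le\ C\,\mathbb E_0N_a .
$$
There are at least $c\ln k$ values of $z$. Summing over $a\in\mathcal Z$ and using (4.1) and (4.2) gives $ck\ln k/\Lambda'\le Ck/b$. ∎

## 5 Algorithm and Upper Bound

**Algorithm 1 (Tournament with capacities $K_1,\dots,K_{D+1}$).**

1. Start with all arms surviving and all reward sums equal to $0$.
2. For $d=1,\dots,D$, keep the $K_d$ survivors with the largest sums. Pull each once, in uniformly random order, and update the sums.
3. Name the $K_{D+1}$ survivors with the largest sums.

Ties are broken uniformly, with fresh randomness at each stage. $\mathsf{HT}(n)$ is this algorithm with the harmonic capacities.

**Theorem 5.1 (Optimality under capacities).** Present the arms of any instance in uniformly random order, and let $u$ be nondecreasing. Among all adaptive procedures that obey a given capacity sequence, Algorithm 1 maximizes the expected sum of $u(\text{mean})$ over the named arms.

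Larger capacities only admit more competitors. In particular, we may round the harmonic capacities up to powers of two, capped at $k$. This gives a form of Sequential Halving with the guarantee of Theorem 1.2, at most twice the pulls, and $O(\log k)$ elimination steps.

**Algorithm 2 (Anchored tournaments with block length $b$).**

1. Split time into blocks of $b$ rounds. In each block, choose one *scheduled* round uniformly at random.
2. Use the scheduled rounds to run $\mathsf{HT}(1),\mathsf{HT}(2),\mathsf{HT}(4),\dots$ in succession, each on fresh samples.
3. In all other rounds, pull the *anchor*. This is the winner of the last tournament completed before the block began, or a uniformly random arm if there is none.

**Algorithm 3 (Anchored tournaments followed by UCB).** Let $w(j)=\sigma\sqrt{2L/j}$.

1. *Phase I.* Use blocks of three rounds in uniformly random order. One round is scheduled and one pulls the anchor, as in Algorithm 2. The third is a *monitor* round, and the monitor rounds cycle through the arms.
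2. After the block that completes the $j$-th cycle, end Phase I if some arm's average monitor reward is at least $5w(j)$.
3. *Phase II.* Pull an arm maximizing $\widehat\mu_i+w(N_i)$. The averages $\widehat\mu_i$ and counts $N_i$ use only monitor and Phase II samples.

The anchor, the random placement within blocks and the certified switch to UCB are taken from the design of UCB-HARE [SDR26]. Algorithm 2 proves Theorem 1.4(a), and Algorithm 3 proves Theorem 1.5.

**Corollary 5.2.** In the setting of Theorem 1.5, let $q>1$ and $\mu_\star\le\sigma$. If $r$ arms have mean at least $\mu_\star/2$, then Algorithm 3, which does not know $r$, satisfies
$$
R_{T,-q}\le C_q\,\sigma\sqrt{\frac{H_kL\,\big(k+(k/r)^q\big)}T}.
$$

## 6 Proof of Upper Bound

### 6.1 Independent Layers

Call a random permutation of $[k]$ with law $P$ *order-favoring* if
$$
P(\pi)\ \ge\ P\big(\pi\circ(x\;y)\big)\qquad\text{whenever }x<y\text{ and }\pi(x)<\pi(y).\tag{6.1}
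$$
Here $(x\;y)$ is the transposition of $x$ and $y$.

Let $\eta_1\ge\dots\ge\eta_k$ be the parameters of the instance. The arm presented in position $a$ has parameter $\eta_{\rho_{D+1}(a)}$, where $\rho_{D+1}$ is a uniform permutation. Draw $D$ rewards for every arm in advance, and let $S_a(d)$ be the sum of the first $d$ rewards of arm $a$.

For $0\le d\le D$, sort the numbers $S_a(d)$ into a list $s_d(1)\ge\dots\ge s_d(k)$. Let $\rho_d(a)$ be the position of arm $a$ in this list. Ties are broken uniformly, independently for each $d$. Define
$$
\pi_d=\rho_d\circ\rho_{d-1}^{-1}\qquad(1\le d\le D+1).
$$
For $d\le D$, the permutation $\pi_d$ maps an arm's rank after $d-1$ rewards to its rank after $d$ rewards. The permutation $\pi_{D+1}$ maps its last empirical rank to its true rank.

**Lemma 6.1.** Conditionally on $\rho_0$ and the lists $s_0,\dots,s_D$, the permutations $\pi_1,\dots,\pi_{D+1}$ are independent and order-favoring.

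*Proof.* Given $\rho_{D+1}$, the array of sums has density
$$
\prod_a\Big[\exp\big(\eta_{\rho_{D+1}(a)}S_a(D)-D\,\kappa(\eta_{\rho_{D+1}(a)})\big)\prod_{d=1}^Dh\big(S_a(d)-S_a(d-1)\big)\Big].
$$
The factor involving $\kappa$ does not depend on $\rho_{D+1}$. Sorting only permutes coordinates, so it introduces no Jacobian. The probability of each admissible tie-breaking depends only on the multiplicities in the lists. Finally, given $\rho_0$, the tuples $(\rho_d)_{d\ge1}$ and $(\pi_d)_{d\ge1}$ determine each other.

Index each product by rank instead of by arm. The conditional law of $(\pi_1,\dots,\pi_{D+1})$ is then proportional to
$$
\prod_{d=1}^D\Big[\prod_{x=1}^kh\big(s_d(\pi_d(x))-s_{d-1}(x)\big)\Big]\cdot\exp\Big(\sum_{x=1}^k\eta_{\pi_{D+1}(x)}\,s_D(x)\Big).
$$
There is one factor for each permutation, which proves independence. The first $D$ factors satisfy (6.1) by Fact 3.2. The last does because $\eta s+\eta's'\ge\eta's+\eta s'$ when $\eta\ge\eta'$ and $s\ge s'$. ∎

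### 6.2 Greedy Search Is Optimal

Consider the following one-player game. There are layers $0,\dots,D+1$, each a copy of $[k]$, and smaller nodes are called *better*. Independent order-favoring permutations $\pi_1,\dots,\pi_{D+1}$ are hidden from the player. Initially, exactly the nodes of layer $0$ are *reached*.

A move *opens* a reached, unopened node $x$ in some layer $d-1$. This reveals $\pi_d(x)$, which becomes a reached node of layer $d$. The player may move in any adaptive order. At most $K_d$ nodes of layer $d-1$ may be opened, and exactly $K_{D+1}$ nodes of layer $D$ must be. For given numbers $u_1\ge\dots\ge u_k$, the payoff is the sum of $u_x$ over the reached nodes $x$ of the last layer.

**Lemma 6.2.** The following strategy is optimal: for $d=1,\dots,D+1$ in turn, open the $K_d$ best reached nodes of layer $d-1$.

*Proof.* Fix any position of the game. Let $Q_d$ be the set of opened nodes in layer $d-1$, and put $R_d=\pi_d(Q_d)$ and $R_0=[k]$. Then $Q_d\subseteq R_{d-1}$.

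The player's choices depend only on revealed values and on independent randomness. Given the history, the permutations are therefore still independent, and each $\pi_d$ has its original law conditioned on its values on $Q_d$. Call this law $P_d$. It satisfies (6.1) for $x,y\notin Q_d$, because such a transposition preserves the revealed values.

For a set $B\supseteq Q_d$ of at least $K_d$ nodes, let $\operatorname{top}_d(B)$ consist of $Q_d$ and the $K_d-|Q_d|$ best nodes of $B\setminus Q_d$. The *greedy completion* of the position is
$$
B_0=[k],\qquad C_d=\operatorname{top}_d(B_{d-1}),\qquad B_d=\pi_d(C_d)\qquad(1\le d\le D+1).
$$
It is well defined because $B_d\supseteq R_d\supseteq Q_{d+1}$ and the capacities are nonincreasing. Let $\mathcal G$ be its conditional expected payoff. We show that no move increases $\mathcal G$ in expectation.

**Step 1: monotonicity.** For sets $B\supseteq R_d$ and $C\supseteq Q_d$ of size $K_d$, define the continuation values
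$$
\Phi_{D+1}(B)=\sum_{x\in B}u_x,\qquad F_d(C)=\sum_\pi P_d(\pi)\,\Phi_d(\pi(C)),\qquad\Phi_d(B)=F_{d+1}(\operatorname{top}_{d+1}(B))\quad(d\le D).
$$
A *downgrade* of a set replaces one of its elements by a worse node outside the set. We claim:

- (i) Downgrading an element of $B\setminus R_d$ does not increase $\Phi_d(B)$.
- (ii) Downgrading an element of $C\setminus Q_d$ does not increase $F_d(C)$.

Statement (i) is clear for $d=D+1$. We proceed by downward induction.

Assume (i) for $d$. Let $C'$ be obtained from $C$ by replacing $x\in C\setminus Q_d$ with $y\notin C$, where $x<y$. Pair each $\pi$ with $\pi\circ(x\;y)$, which exchanges the images of $C$ and $C'$. This gives
$$
F_d(C)-F_d(C')=\sum_{\pi:\ \pi(x)<\pi(y)}\Big[P_d(\pi)-P_d\big(\pi\circ(x\;y)\big)\Big]\Big[\Phi_d(\pi(C))-\Phi_d(\pi(C'))\Big],
$$
where $\pi$ ranges over permutations consistent with the revealed values. The first bracket is nonnegative by (6.1). The set $\pi(C')$ is a downgrade of $\pi(C)$ at the element $\pi(x)\notin R_d$, so the second bracket is nonnegative by (i). This proves (ii) for $d$.

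Next assume (ii) for $d+1$, and replace $x\in B\setminus R_d$ by a worse node $y\notin B$. Note that $x\notin Q_{d+1}$. If $x\notin\operatorname{top}_{d+1}(B)$, the selected set does not change. Otherwise the selected set loses $x$ and gains the best of $y$ and the previously unselected nodes of $B$. That node is worse than $x$, so (ii) applies. This proves (i) for $d$.

**Step 2: no move helps.** Suppose the player opens $y\in R_{d-1}\setminus Q_d$, where $|Q_d|<K_d$. Compare the greedy completions before and after this move, on the same permutations. They use the same selection rule at every layer, except that $C_d$ must now contain $y$.

Both produce the same set $B_{d-1}$, which depends only on $\pi_1,\dots,\pi_{d-1}$. If $y\in C_d$, they coincide. Otherwise the new completion replaces the worst element of $C_d\setminus Q_d$ by $y$, which is a downgrade. Call the resulting set $C'_d$ in either case. By the tower property, independence of the layers and (ii), the expected value of $\mathcal G$ after the move is
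$$
\mathbb E[F_d(C_d')]\ \le\ \mathbb E[F_d(C_d)]=\mathcal G.
$$

So $\mathcal G$ is a supermartingale under every strategy, and the game has boundedly many moves. Initially $\mathcal G$ is the value of the greedy strategy. At the end it equals the player's payoff. ∎

### 6.3 Proofs of the Dominance Theorems

**Proof of Theorem 5.1.** Condition on $\rho_0$ and the lists $s_d$, and give them to the player. By Lemma 6.1 we are in the game above. Let $u_x$ be the value of $u$ at the $x$-th largest mean.

The player can simulate any procedure. For the $d$-th pull of arm $a$, it opens node $\rho_{d-1}(a)$ of layer $d-1$ and learns $\rho_d(a)$. It then reports the reward $s_d(\rho_d(a))-s_{d-1}(\rho_{d-1}(a))$. When the procedure names its set $F$, the player follows each arm of $F$ through the remaining layers.

For $d\le D$, the number of nodes opened in layer $d-1$ is $|F\cup\{a:N_a\ge d\}|$. So the strategy is legal whenever the procedure obeys the capacities. Its payoff is the sum of $u(\text{mean})$ over $F$.

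The greedy strategy is exactly Algorithm 1, with ties broken by the $\rho_d$. Apply Lemma 6.2 and remove the conditioning. ∎

**Proof of Theorem 1.2.** Combine Theorem 5.1 with Lemma 3.4. The tournament treats the arms symmetrically, so its value on $\mu$ equals its value on a random ordering of $\mu$. ∎

**Proof of Theorem 1.4(a).** First consider a tournament pull in stage $d$. The pulled arm is a uniform member of the set that Algorithm 1 names with capacities $K_1,\dots,K_d$. Naming $K_d$ arms without any pulls obeys these capacities. By Theorem 5.1, the pull has expected utility at least $V_0(\mu,u)$.

Next let $n=\lceil t/\Lambda\rceil-1$. If $n\ge1$, choose $j$ with $n\le2^j<2n$. The tournaments up to $\mathsf{HT}(2^j)$ use fewer than $4(1+H_{k-1})n$ pulls. They therefore finish within the blocks that end by round $\Lambda n<t$. Tournament lengths are deterministic, so the anchor at round $t$ is the winner of a fixed $\mathsf{HT}(n')$ with $n'\ge n$. By Theorem 1.2, its expected utility is at least $V_n(\mu,u)$. This also holds when $n=0$, since the anchor is then uniform or a tournament winner.

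Round $t$ is scheduled with probability $1/b$, independently of the tournaments. Averaging the two bounds proves the claim. ∎

### 6.4 Proofs of the Regret Bounds

**Proof of Theorem 1.5.** Draw the monitor and Phase II rewards from separate sequences, independent of everything else. Let $\mathcal E$ be the event that, for every arm $i$ and every $j\le T$, the average of the first $j$ such rewards is within $w(j)$ of $\mu_i$. Then $\mathbb P(\mathcal E^c)\le2kTe^{-L}=1/T\le1/2$.

On $\mathcal E$, the stopping test succeeds once $6w(j)\le\mu_\star$. So Phase I ends by round
$$
T_0=3k\lceil72\sigma^2L/\mu_\star^2\rceil.
$$
When it ends we have $\mu_\star\ge4w(j)$. Any arm $i$ pulled afterwards has $\Delta_i\le2w(N_i)\le\mu_\star/2$. In particular, a suboptimal arm is pulled at most $8\sigma^2L/\Delta_i^2$ times in Phase II. Using Cauchy–Schwarz for the second bound, the sum of the Phase II gaps on $\mathcal E$ is at most
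$$
U=\min\Big\{\sum_{\Delta_i>0}\frac{8\sigma^2L}{\Delta_i},\ \sigma\sqrt{8kTL}\Big\}.
$$

Let $\Lambda=3\lceil4(1+H_{k-1})\rceil$ and $n(t)=\lceil t/\Lambda\rceil-1$. Condition on the separate sequences, which determine both $\mathcal E$ and the phase of round $t$. A Phase I round plays the anchor with probability $1/3$, so its conditional expected reward is at least $V_{n(t)}/3$. On $\mathcal E$, a Phase II round has mean at least $\mu_\star/2$. Therefore
$$
m_t\ge V_{n(t)}/6\quad\text{for all }t,\qquad m_t\ge\mu_\star/4\quad\text{for }t>T_0.
$$

For $t\le T_0$ we use the first bound, noting that each value of $n(t)$ occurs at most $\Lambda$ times. For $t>T_0$ we use $x^{-q}-1\le q4^{q+1}(1-x)$ on $[1/4,1]$, together with $\sum_{t>T_0}(\mu_\star-m_t)\le U+\mu_\star$. This gives
$$
A_T\le6^q\Lambda\,A^\circ_{\min(T,T_0)}+6^qT_0+q4^{q+1}(1+U/\mu_\star).\tag{6.2}
$$
Lemma 3.1 now yields
$$
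R_{T,-q}\le6^q\Lambda\,R^\star_{T,-q}(\mu)+\frac{C_q}T\Big(k\mu_\star+\frac{k\sigma^2L}{\mu_\star}+U\Big).
$$
This proves the gap-dependent form. If $\mu_\star\ge\sigma\sqrt{kL/T}$, then $k\sigma^2L/(\mu_\star T)\le\sigma\sqrt{kL/T}$ and the other form follows. Otherwise it follows from $R_{T,-q}\le\mu_\star$. ∎

**Proof of Corollary 5.2.** Let $j_0=\lceil128\sigma^2L/\mu_\star^2\rceil$. For $n\ge j_0$, pull each of $\min\{k,\lfloor n/j_0\rfloor\}$ random arms $j_0$ times and name the leader. Given the chosen arms, all estimates are within $\mu_\star/8$ with probability at least $1/2$. In that case the leader has mean at least $\mu_\star/4$, provided one of the $r$ good arms was chosen. Together with $V_0\ge r\mu_\star/(2k)$, this shows
$$
V_n\ge c\,\mu_\star\min\{1,\ (1+\lfloor n/j_0\rfloor)\,r/k\}\qquad(n\ge0).
$$
Since $q>1$ and $T_0\le3kj_0$, we get $A^\circ_{T_0}\le C_q\,j_0\,(k+(k/r)^q)$. Substituting into (6.2) and using $R_{T,-q}\le\mu_\star A_T/(qT)$ gives
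$$
R_{T,-q}\le C_q\big(\theta^2/\mu_\star+\theta\big),\qquad\theta=\sigma\sqrt{H_kL\,(k+(k/r)^q)/T}.
$$
Use this bound when $\mu_\star\ge\theta$, and $R_{T,-q}\le\mu_\star$ otherwise. ∎

### 6.5 Bounded and Sub-Gaussian Rewards

For arbitrary rewards $X\in[0,1]$, feed the algorithms a Bernoulli$(X)$ variable instead. Theorems 1.2, 1.4(a) and 1.5 then hold unchanged, with the benchmark evaluated on the Bernoulli instance with the same means.

Sub-Gaussian rewards can be handled at a polylogarithmic cost, by a rejection step in the spirit of [BBH18].

**Proposition 6.3.** Drop Assumption 1.1, and suppose the rewards are $\sigma$-sub-Gaussian with means in $[0,\sigma]$. A modification of Algorithm 3 satisfies Theorem 1.5 with $H_kL^4$ in place of $H_k$. The benchmark $R^\star_{T,-q}(\mu)$ is evaluated on Gaussian arms with the same means and variance $\sigma^2$.

*Proof.* Scale so that $\sigma=1$. Let $\ell=\lceil CL\rceil$ for a large constant $C$, and put $\tau=16\ell$. We convert $\ell^2$ rewards of an arm with mean $v\in[0,1]$ into one sample that is close in law to $\mathcal N(v,\tau^2)$.

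One trial draws a standard normal $G$ and fresh rewards $X_1,\dots,X_\ell$. With $\mathrm{He}_j$ denoting the probabilists' Hermite polynomials, it computes
$$
W=\sum_{j=0}^{\ell}\frac{\mathrm{He}_j(G)}{j!\,\tau^j}\,X_1\cdots X_j .
$$
Then $\mathbb E[W\mid G]$ is a partial sum of the Hermite series of $\exp(Gv/\tau-v^2/(2\tau^2))$. By orthogonality, the remainder has $L^2$ norm at most $\tau^{-\ell}$, and $\mathbb EW^2\le2$.

Except with probability $2(\ell+1)e^{-\ell/2}$, we have $|G|\le\sqrt\ell$ and all $|X_i|\le2\sqrt\ell$. For $a\ge0$, the Hermite generating function gives $\sum_j|\mathrm{He}_j(G)|a^j/j!\le e^{a|G|+a^2/2}$. Taking $a=2\sqrt\ell/\tau$ shows that $|W-1|<1$ on this event. By Cauchy–Schwarz, clipping $W$ to $[0,2]$ changes it by at most $Ce^{-c\ell}$ in $L^1$.

Accept the trial with probability equal to half the clipped value, and on acceptance output $\tau G$. The resulting sub-probability measure is within $Ce^{-c\ell}$ of $\frac12\mathcal N(v,\tau^2)$. Run $\ell$ trials and return the first accepted output, or $0$ if there is none. Its law is within $Ce^{-c\ell}\le1/(2kT)$ of $\mathcal N(v,\tau^2)$ in total variation.

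Replace each tournament pull by this procedure. Compared with exact Gaussian samples, the anchor's expected mean drops by at most $\mu_\star/(2k)\le V_0/2$. An average of $\tau^2$ samples of variance $\tau^2$ has unit variance, so a selector with $\tau^2n$ such samples can simulate any $n$-pull competitor. The proof of Theorem 1.5 now applies with $\Lambda$ multiplied by $\ell^2\tau^2=O(L^4)$ and with the constant $6$ replaced by $12$. ∎

## References

- [ABM10] J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.
- [BBH18] M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
- [BG52] R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics* 23, 1952.
- [BKMS23] S. Barman, A. Khan, A. Maiti and A. Sawarni. Fairness and welfare quantification for regret in multi-armed bandits. AAAI, 2023.
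- [CL16] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
- [Eat67] M. L. Eaton. Some optimum properties of ranking procedures. *Annals of Mathematical Statistics* 38, 1967.
- [GM84] S. S. Gupta and K. J. Miescke. Sequential selection procedures: a decision theoretic approach. *Annals of Statistics* 12, 1984.
- [GS23] E. X.-Y. Gong and M. Sellke. Asymptotically optimal quantile pure exploration for infinite-armed bandits. NeurIPS, 2023.
- [KJ20] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.
- [KJBT25] A. Krishna, P. G. John, A. Barik and V. Y. F. Tan. $p$-mean regret for stochastic bandits. AAAI, 2025.
- [KKS13] Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
- [SDR26] D. Sarkar, S. Dutta and S. Ray Chowdhury. Price of fairness in bandits: a tight minimax characterization. arXiv:2607.13402, 2026.
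- [SPR25] D. Sarkar, N. Pandey and S. Ray Chowdhury. Revisiting social welfare in bandits: UCB is (nearly) all you need. arXiv:2510.21312, 2025.
- [ZSSJ23] Y. Zhao, C. Stephens, C. Szepesvári and K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. ICML, 2023.
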